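# A Sharp Threshold for High-dimensional Monotone Single-index Models with Missing Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Link-free methods for single-index models usually rely on linearity of expectation of the covariates. We study what remains possible without this assumption when each covariate entry is missing independently with a known probability $q$, bounded away from one. The index is an $s$-sparse vector in $\mathbb R^p$. The unknown link is monotone, has positive slope near the origin and has Hölder smoothness $\alpha\ge1$. The design is sub-Gaussian with regular two-dimensional marginals. We prove that the logarithm of the sample size needed for a small error $\varepsilon$ has order
$$\log\{s\log(ep/s)/\varepsilon^2\}+q\min(s,\varepsilon^{-2/\alpha}).$$
For fixed $q>0$ and $p$ polynomial in the sample size $N$, there is a sharp threshold at $s=\log N/\log\{1/(1-q)\}$. Below it by any constant factor, the minimax error is $\{N(1-q)^s\}^{-1/2}$ up to logarithms. Above it by any constant factor, and while $s\log p\le N^{1-\xi}$ for some $\xi>0$, the minimax error has order $(\log N)^{-\alpha/2}$. A one-pass algorithm attains this logarithmic rate. The lower bound holds for a single coefficient, even if the design distribution or the link is known. In contrast, linearity of expectation restores root-$N$ inference under the usual sparsity conditions.

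*Keywords:* High-dimensional data; Minimax rate; Missing covariates; Single-index models; Streaming data.

## 1 Introduction

Data that arrive in a stream must be summarized as they are read, and an entry lost on arrival can seldom be recovered. Online estimation and inference are by now well developed for complete observations. Schifano et al. (2016) and Luo and Song (2020) treated regression models of fixed dimension. Han et al. (2021) introduced an online debiased lasso, and Gao et al. (2026) gave a renewable lasso without restrictions on the number of batches.

Single-index models (SIMs) let the response depend on a linear combination of the covariates through an unknown link. Li and Duan (1989) showed that the link can be ignored when the design satisfies linearity of expectation. Eftekhari et al. (2021) used this fact for high-dimensional inference, and Han et al. (2022) used it for high-dimensional streams. With complete data and a monotone link, polynomial rates are available without linearity; see Kalai and Sastry (2009), Balabdaoui et al. (2019) and Dai et al. (2022). Han et al. (2022) left incomplete data as an open problem. Eftekhari et al. (2021) asked about designs that are not elliptically symmetric.

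Covariates that are missing completely at random are usually regarded as harmless. In fixed dimension one can reweight the complete cases (Robins et al., 1994; Li and Lu, 2008). In sparse linear regression, corrected second moments give the complete-data rate up to a constant depending on the missing probability (Loh and Wainwright, 2012), and they also give confidence intervals (Wang et al., 2019). Choudhury et al. (2026) studied missing covariates in logistic regression, where the link is known. To our knowledge, minimax rates have not been determined for an unknown link and a growing number of active covariates.

In this paper, we determine these rates for monotone Hölder links, under conditions (C1)–(C4) below. Our results differ from the earlier ones in three respects.

(i) The cost of missingness can be exponential. The logarithm of the required sample size has the order of its complete-data value plus $q\min(s,\varepsilon^{-2/\alpha})$.

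(ii) For fixed $q>0$ and polynomially many covariates, polynomial rates end at the sparsity where rows that are complete on the support disappear. Beyond it, and while $s\log p\le N^{1-\xi}$, the optimal rate is $(\log N)^{-\alpha/2}$. An online procedure that stores $O\{p\log(pN)\}$ numbers attains this rate.

(iii) The loss is due to the failure of linearity of expectation. Root-$N$ online inference survives missingness under linearity and standard sparsity conditions. When $s\log(pN)=o(\sqrt N)$, our least favorable distributions satisfy all of these conditions except linearity.

When the index is spread over many coordinates, the missing entries act on it like a Gaussian measurement error, so the closest ideas come from that literature. Fan (1991) and Fan and Truong (1993) proved logarithmic rates for estimating functions, and our lower bound borrows their use of high-frequency perturbations. Butucea and Taupin (2008) gave upper bounds for regression parameters under measurement error. Carroll and Li (1992) showed that linearity permits link-free estimation in that setting.

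Our estimator combines local polynomial deconvolution (Delaigle et al., 2009), the inverse of the erasure channel (Dvir et al., 2012) and iterative hard thresholding (Jain et al., 2014; Dai et al., 2022). There are two main new steps. One is a dimension-free variance bound for the inverse channel on band-limited functions of the index. The other is a pair of oscillations, in the link and in the design, whose product imitates a regression coefficient.

Section 2.1 describes the model, and Section 2.2 gives the estimators. Section 2.3 contains the lower bound and the main theorem. Section 2.4 treats inference under linearity. Section 3 derives rates in three regimes, and Section 4 discusses limitations. All proofs are in the supplementary material.

## 2 Model and methodology

### 2.1 Single-index models with missing covariates

We consider the model
$$E(Y\mid X)=g(X^\top\beta),\qquad X\in\mathbb R^p, \tag{1}$$
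with the normalization $\beta_1=1$. We observe $N$ independent copies of $(Y,R,R_1X_1,\dots,R_pX_p)$, where $R_j=1$ if $X_j$ is recorded and $R_j=0$ otherwise.

Fix $\alpha\ge1$ and a constant $L$ that is sufficiently large in terms of $\alpha$. Let $3\le s\le p$. We impose the following conditions.

- **(C1)** $\|\beta\|_0\le s$, $\|\beta\|_2\le L$ and $\operatorname{Var}(Y\mid X)\le L$.
- **(C2)** The link $g$ is nondecreasing, $|g(0)|\le L$, and $g(y)-g(x)\ge(y-x)/L$ for $-1/L\le x\le y\le1/L$. With $d=\lceil\alpha\rceil-1$, its derivatives of orders $1,\dots,d$ are bounded by $L$, and $|g^{(d)}(x)-g^{(d)}(y)|\le L|x-y|^{\alpha-d}$.
- **(C3)** $E\exp(v^\top X)\le L\exp(L^2\|v\|_2^2/2)$ for all $v$. For all orthonormal $u,u'$, the pair $(u^\top X,u'^\top X)$ has a density that is at least $1/L$ on $[-1/L,1/L]^2$ and at most $L\exp(-\|x\|_2/L)$ at every $x\in\mathbb R^2$.
- **(C4)** The $R_j$ are independent Bernoulli$(\rho)$ variables, independent of $(X,Y)$. The value $\rho=1-q\ge1/L$ is known.

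Condition (C1) allows binary responses and heavy-tailed errors. Condition (C2) covers the identity, logistic and probit links, and implies that $g$ is $L$-Lipschitz. Condition (C3) resembles the regularity condition of Diakonikolas et al. (2020). It holds for mixtures of well-conditioned Gaussian distributions with bounded means, and it requires neither symmetry nor a smooth density.

Let $\mathcal P$ be the class of distributions satisfying (1) and (C1)–(C4). Let $N^*(\varepsilon)$ be the smallest $N$ for which some estimator satisfies
$$\sup_{P\in\mathcal P}P(\|\hat\beta-\beta\|_2>\varepsilon)\le1/4 .$$
The minimax error is $r_N=\inf\{\varepsilon:N^*(\varepsilon)\le N\}$. Unless stated otherwise, the positive constants $c,C,c_0,C_1,\dots$ depend only on $L$ and $\alpha$. Unnumbered constants may change from line to line.

### 2.2 Online consistent estimation

We first define an estimating function. Fix a vector $b$ with $b_1=1$ and $\|b\|_2\le2L$, a bandwidth $h>0$ and an order $a\in\{1,\alpha\}$. Put $T=X^\top b$ and
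$$K(x)=\left\{\frac{\sin(x/2r)}{x/2r}\right\}^{2r},\qquad r=\lceil\alpha\rceil+1 .$$
This kernel is nonnegative. Its spectrum, meaning the support of its Fourier transform, lies in $[-1,1]$.

Let $t_0=1/(4L^2)$ and $\mathcal T=h\mathbb Z\cap[-t_0,t_0]$. For $t\in\mathcal T$, write
$$z=(T-t)/h,\qquad \mathbf z=(1,z,\dots,z^{\lceil a\rceil-1})^\top,\qquad E_tW=E\{h^{-1}K(z)W\}.$$
For $1\le l\le p$, define the local moments
$$\mu_{tl}=(M_t,A_{tl},B_t,G_{tl})=(E_t\mathbf z\mathbf z^\top,\ E_t\mathbf zX_l,\ E_t\mathbf zY,\ E_tX_lY),$$
and set
$$U_l(b)=h\sum_{t\in\mathcal T}\left(G_{tl}-A_{tl}^\top M_t^{-1}B_t\right). \tag{2}$$
Thus $U_l(b)$ aggregates the local covariances of $X_l$ and $Y$ that remain after polynomials in $T$ are removed.

The index $T$ is not observed, so the moments must be corrected. For a function $H$ on $\mathbb R^p$, let $\partial_jH(x)=H(x)-H(x-x_je_j)$, and define
$$H^\dagger=\Big[\prod_{j=1}^p\{I+(R_j/\rho-1)\partial_j\}H\Big](X). \tag{3}$$
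Here $Y$ is treated as a constant. If $R_j=0$, the $j$th factor sets $x_j$ to zero. Hence $H^\dagger$ uses only recorded entries. For example,
$$(e^{i\omega T})^\dagger=\prod_{j:b_j\ne0}\Big\{1+\frac{R_j}{\rho}(e^{i\omega b_jX_j}-1)\Big\}.$$
For $(X_le^{i\omega T})^\dagger$, the factor with index $l$ is $R_lX_le^{i\omega b_lX_l}/\rho$ instead. By Fourier inversion, each corrected summand of $\mu_{tl}$ is a one-dimensional integral of such a product over $|\omega|\le1/h$.

Given $J$ blocks of $n$ observations, we estimate $U_l(b)$ as follows. In each block, average the corrected summands to obtain $\hat\mu_{tl}$, and substitute these averages in (2). Replace $\hat A^\top\hat M^{-1}\hat B$ by zero unless $\hat M\succeq c_1I/2$ and $\|\hat A\|_2,\|\hat B\|_2\le2C_1$, with $c_1,C_1$ from Lemma 2. Let $\hat U_l(b)$ be the median of the $J$ resulting values.

The constants $c_0,c_2,C_2,\eta,\kappa$ in the following algorithm are fixed in the proofs.

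> **Algorithm 1. Online estimation with missing covariates.**
>
> **Input:** the stream, a target error $\varepsilon$ and a failure probability $\delta$.
>
> 1. Set $b=e_1$, $k=\lceil s(1+\kappa^{-2})\rceil$ and $\varepsilon_m=L(1-\kappa)^m$. Let $m^*$ be the first $m$ with $\varepsilon_m\le\varepsilon$.
> 2. For $m=0,\dots,m^*-1$:
>    - Take $a=1$ if $\varepsilon_m>c_0$, and $a=\alpha$ otherwise. Take $h=c_2\varepsilon_m^{1/a}$.
>    - Compute $\hat U(b)$ from $J=\lceil8\log(2^{m^*-m}p/\delta)\rceil$ new blocks, each of size $n=\lceil C_2s\varepsilon_m^{-2}\exp\{C_2q\min(s,h^{-2})\}\rceil$.
>    - Among coordinates $2,\dots,p$ of $b+\eta\hat U(b)$, keep the $k$ largest in absolute value and set the rest to zero. Project the result onto the Euclidean ball of radius $L$. This is the new $(b_2,\dots,b_p)$.
>
> **Output:** $\hat\beta=b$.

The algorithm keeps only running sums and block values. It therefore does not depend on how the stream is divided into batches.

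**Theorem 1.** *Suppose that (C1)–(C4) hold and $\varepsilon,\delta\in(0,1/2)$. Algorithm 1 reads at most*
$$C\,\frac{s\log(p/\delta)}{\varepsilon^2}\exp\{Cq\min(s,\varepsilon^{-2/\alpha})\}$$
*observations and stores $O[p\{\varepsilon^{-1/\alpha}+\log(p/\delta)\}]$ numbers. Its output satisfies $\|\hat\beta-\beta\|_2\le\varepsilon$ with probability at least $1-\delta$.*

In particular, the intervals $\hat\beta_l\pm\varepsilon$ have simultaneous coverage at least $1-\delta$. For $q=0$, the theorem gives the rate $\sqrt{s\log p/N}$ of sparse linear regression.

To locate the threshold we also need the exact base of the exponential in $s$. A search over sparse vectors, each evaluated on its own complete cases, provides it.

**Theorem 2.** *Suppose that (C1)–(C4) hold and $\varepsilon\in(0,1/2)$. Then*
$$N^*(\varepsilon)\le C\rho^{-s}s^2\varepsilon^{-2}\log(p/\varepsilon).$$

### 2.3 Limits of pointwise inference

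The next result applies to all procedures, whatever their memory or running time. Write $\operatorname{TV}_N(P,P')$ for the total variation distance between the laws of $N$ incomplete observations.

**Theorem 3.** *Let $0<\varepsilon\le c$, and put*
$$\Gamma=\{\rho+q\exp(-c\,\varepsilon^{-2/\alpha}/s)\}^{s-2}.$$
*There are $P_0,P_1,P_2\in\mathcal P$ with binary responses such that $\beta_2=0$ under $P_0$, $\beta_2=3\varepsilon$ under $P_1$ and $P_2$, and the following hold.*

*(i) $P_0$ and $P_1$ have the same design distribution, and $\operatorname{TV}_N(P_0,P_1)\le C(N\varepsilon^2\Gamma)^{1/2}$.*

*(ii) $P_0$ and $P_2$ have the same link, and $\operatorname{TV}_N(P_0,P_2)\le C(N\Gamma)^{1/2}$.*

*Consequently,*
$$N^*(\varepsilon)\ge c\,\varepsilon^{-2}\Gamma^{-1}\ge c\,\varepsilon^{-2}\exp\{cq\min(s,\varepsilon^{-2/\alpha})\}.$$

A binary response can be written as $1\{\epsilon\le g(X^\top\beta)\}$, with $\epsilon$ uniform and independent of $X$. These distributions therefore also follow the model $Y=f(X^\top\beta,\epsilon)$ of Han et al. (2022).

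Suppose that one of the two distances tends to zero. Then no test of $\beta_2=0$ has asymptotic power above its level at the corresponding alternative. Also, an interval with coverage $1-\delta$ over $\mathcal P$ has length at least $3\varepsilon$ with $P_0$-probability at least $1-2\delta-o(1)$.

The upper and lower bounds together give our main theorem.

**Theorem 4.** *Under (C1)–(C4), uniformly over $3\le s\le p$, $0\le q\le1-1/L$ and $0<\varepsilon\le c$,*
$$\log N^*(\varepsilon)\asymp\log\frac{s\log(ep/s)}{\varepsilon^2}+q\min(s,\varepsilon^{-2/\alpha}).$$

### 2.4 Online pointwise inference under linearity

For comparison, we record what linearity of expectation gives. This result combines the arguments of Li and Duan (1989), Loh and Wainwright (2012) and Wang et al. (2019).

Let $\Sigma=E(XX^\top)$, $\beta^*=\Sigma^{-1}E(XY)$ and $\gamma=\Sigma^{-1}e_l$ for a given coordinate $l$. Consider the following conditions.

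- **(D1)** $E(X\mid X^\top\beta)$ is linear in $X^\top\beta$.
- **(D2)** $EX=0$, $E(YX^\top\beta)\ne0$ and $\Sigma\succeq I/L$. The sub-Gaussian norms of $X$ and $Y$ are at most $L$. Both $\beta$ and $\gamma$ are $s$-sparse, and $s\log(pN)=o(\sqrt N)$.

Put $\tilde X_j=R_jX_j/\rho$ and $S=\tilde X\tilde X^\top-q\operatorname{diag}(\tilde X_j^2)$. Let $\hat\Sigma$ and $\hat v$ be the running averages of $S$ and $\tilde XY$. With $\lambda_N=C\sqrt{\log(pN)/N}$, let $\hat\beta^*$ and $\hat\gamma$ have minimal $\ell_1$-norm subject to
$$\|\hat\Sigma\hat\beta^*-\hat v\|_\infty\le\lambda_N,\qquad\|\hat\Sigma\hat\gamma-e_l\|_\infty\le\lambda_N .$$
Define $\tilde\beta_l=\hat\beta_l^*+\hat\gamma^\top(\hat v-\hat\Sigma\hat\beta^*)$.

**Proposition 1.** *Suppose that (1) holds with an arbitrary measurable link, and that (C4), (D1) and (D2) hold. Then $\beta^*$ is a nonzero multiple of $\beta$. If $\sigma_l^2=\operatorname{Var}\{\gamma^\top(\tilde XY-S\beta^*)\}$ is bounded away from zero, then $\sigma_l=O(1)$ and*
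$$\sqrt N(\tilde\beta_l-\beta^*_l)/\sigma_l\to N(0,1)\quad\text{in distribution}.$$

The designs in Theorem 3 are symmetric about the origin. Their covariance matrices equal the identity outside an $s\times s$ block. When $s\log(pN)=o(\sqrt N)$, these distributions satisfy (D2). Thus (D1) is the only assumption separating Proposition 1 from the lower bound.

## 3 Examples

We now translate the theorems into rates. Fix $\xi\in(0,1)$, and let $N$ be sufficiently large.

### 3.1 Fixed missing probability

An $s$-element support is fully recorded in $N\rho^s$ rows on average. This number equals one at
$$s_N=\log N/\log(1/\rho).$$

**Corollary 1.** *Suppose that (C1)–(C4) hold with fixed $q>0$. The constants below may also depend on $q$ and $\xi$.*

*(i) If $s\le(1-\xi)s_N$, then*
$$c\,(N\rho^s)^{-1/2}\le r_N .$$
*If in addition $\log p=O(\log N)$, then $r_N=O\{(\log N)^{3/2}(N\rho^s)^{-1/2}\}$.*

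*(ii) If $s\ge(1+\xi)s_N$ and $s\log p\le N^{1-\xi}$, then*
$$r_N\asymp(\log N)^{-\alpha/2},$$
*and Algorithm 1 attains this rate. The lower bound holds for $\beta_2$ alone. It persists if either the design distribution or the link is revealed.*

In case (i), a procedure that evaluates each candidate only on complete cases is optimal up to logarithms. In case (ii), incomplete rows still permit consistent estimation, but only at a logarithmic rate.

### 3.2 Vanishing missing probability

By Theorem 1, the complete-data sample size suffices, up to a constant, when $q=O(1/s)$ or $q=O(\varepsilon^{2/\alpha})$. Larger values of $q$ can determine the rate even when $q\to0$.

**Corollary 2.** *Suppose that (C1)–(C4) hold, $qs\ge C\log N$ and $s\log p\le q^\alpha N^{1-\xi}$. Then*
$$r_N\asymp(q/\log N)^{\alpha/2},$$
*with constants depending only on $L$, $\alpha$ and $\xi$.*

### 3.3 Analytic links

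An analytic link does not restore a polynomial rate, even if the design is close to one that satisfies linearity.

**Corollary 3.** *Let $q>0$ be fixed and $s\ge(1+\xi)s_N$. There are $P_0,P_1\in\mathcal P$ with $\operatorname{TV}_N(P_0,P_1)\to0$ whose values of $\beta_2$ differ by $\exp\{-O(\sqrt{\log N})\}$. Both links are analytic and uniformly bounded on the strip $|\operatorname{Im}u|\le1$. The two distributions have a common design. Its density is uniformly within a factor $1+o(1)$ of a design that satisfies (D1) for the index of $P_0$.*

## 4 Discussion

In the class $\mathcal P$, linearity of expectation is not needed to reach the sparse regression rate from complete data. Once a fixed fraction of the entries is missing and the support exceeds the threshold, linearity makes the difference between root-$N$ and logarithmic accuracy.

Several questions remain. First, the constants multiplying $q\varepsilon^{-2/\alpha}$ in Theorems 1 and 3 do not match, and neither do the polynomial factors. Second, Algorithm 1 uses $L$, $\alpha$, $s$ and $q$, and its intervals are conservative. We have not studied adaptive versions or numerical performance. Third, the lower bounds concern worst-case designs and links, and particular families may allow much faster rates. Finally, censored responses and informative missingness are not covered.

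## Supplementary Material

### S.1 Three lemmas

**Lemma 1.** *Let $\|b\|_2\le2L$, $T=X^\top b$ and $\zeta\in\{1,Y,X_l,X_lY\}$. Let $F$ be a bounded function from $\mathbb R$ to a Euclidean space, with spectrum in $[-\Omega,\Omega]$. Then $\{\zeta F(T)\}^\dagger$ has mean $E\zeta F(T)$, and*
$$E\|\{\zeta F(T)\}^\dagger\|_2^2\le V\sup_x\|F(x)\|_2^2, \tag{4}$$
*where $V=C\exp\{Cq\min(\|b\|_0,\Omega^2)\}$.*

*Proof.* The variables $R_j/\rho-1$ are independent, centered and of variance $q/\rho$. Write $\partial_A=\prod_{j\in A}\partial_j$. Expanding (3) gives
$$E(H^\dagger\mid X,Y)=H(X),\qquad E(\|H^\dagger\|_2^2\mid X,Y)=\sum_{A\subseteq\{1,\dots,p\}}(q/\rho)^{|A|}\|\partial_AH(X)\|_2^2 .$$

Bernstein's inequality for band-limited functions, applied to each one-dimensional projection of $F$, gives $\sup\|F'\|_2\le\Omega\sup\|F\|_2$. The map $F\mapsto F(\cdot)-F(\cdot-y)$ does not enlarge the spectrum. It multiplies the supremum norm by at most $\min(2,\Omega|y|)$. Therefore
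$$\|\partial_AF(T)\|_2\le\sup\|F\|_2\prod_{j\in A}\min(2,\Omega|b_jX_j|).$$
For $l\notin A$, both $\partial_A\{X_lF(T)\}$ and $\partial_{A\cup\{l\}}\{X_lF(T)\}$ equal $X_l\partial_AF(T)$. For all four choices of $\zeta$, the conditional second moment is thus at most $\rho^{-1}\zeta^2Q\sup\|F\|_2^2$, where
$$Q=\exp\Big\{Lq\sum_j\min(4,\Omega^2b_j^2X_j^2)\Big\}.$$
By (C1)–(C3), $E(\zeta^2\mid X)$ has a bounded second moment. Hence $E\zeta^2Q\le C(EQ^2)^{1/2}$.

Clearly $Q^2\le\exp(8Lq\|b\|_0)$. For the other bound, at most $32L^5\Omega^2$ indices satisfy $\Omega^2b_j^2>1/(8L^3)$. They contribute a factor of at most $\exp(Cq\Omega^2)$ to $Q^2$. For the remaining indices put $w_j^2=4Lq\Omega^2b_j^2$, so that $L^2w_j^2\le1/2$. With independent standard normal $Z_j$, condition (C3) gives
$$E\exp\Big(\tfrac12\sum_jw_j^2X_j^2\Big)=E\exp\Big(\sum_jw_jZ_jX_j\Big)\le L\prod_j(1-L^2w_j^2)^{-1/2}\le Le^{Cq\Omega^2}.$$
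This proves (4). ∎

**Lemma 2.** *There is $c_0\in(0,t_0]$ with the following property. Let $b_1=1$, $\|b\|_2\le2L$, $h\le c_0$ and $\Delta=\|b-\beta\|_2$. Then $M_t\succeq c_1I$ and $\|\mu_{tl}\|_2\le C_1$ for all $t$ and $l$. If either $a=1$ or $\Delta\le c_0$, then*
$$\|U(b)\|_2\le C(\Delta+h^a),\qquad(\beta-b)^\top U(b)\ge c\Delta^2-Ch^{2a}. \tag{5}$$

*Proof.* Put $u=b/\|b\|_2$, and note that $1\le\|b\|_2\le2L$. Every vector $v$ lies in a plane containing $u$. The upper density bound in (C3) and the decay of $K$ therefore give
$$E_t(|z|^j|v^\top X|^i)\le C\|v\|_2^i,\qquad0\le j\le2\lceil\alpha\rceil,\quad0\le i\le4. \tag{6}$$
This bounds $\mu_{tl}$. On $|T-t|\le h$, both $K(z)$ and the density of $T$ are bounded below. Hence $M_t\succeq c_1I$.

Write $\|W\|_t^2=E_tW^2$, and let $[x]$ denote $x$ clipped to $[-1/L,1/L]$. We claim that, for every function $\phi$,
$$\min\big\{\|X^\top\beta-\phi(T)\|_t^2,\ \|[X^\top\beta]-\phi(T)\|_t^2\big\}\ge c\Delta^2. \tag{7}$$
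Write $\beta=w_1u+w_2u'$, where $u'$ is a unit vector orthogonal to $u$. On the rectangle $|T-t|\le h$, $|u'^\top X|\le t_0$, we have $|X^\top\beta|\le3Lt_0\le1/L$. Clipping is inactive there, and the lower density bound applies. Integrating first in $u'^\top X$ shows that both quantities in (7) are at least $cw_2^2$. Since $b_1=\beta_1=1$, we have $\beta-b=w_2(u'-u'_1b)$. Thus $\Delta\le(1+2L)|w_2|$, which proves (7).

Let $\bar Y=g(X^\top\beta)$. Let $W^\perp$ be the residual of $W$ after projection, in $\|\cdot\|_t$, onto the polynomials in $T$ of degree at most $\lceil a\rceil-1$. Then
$$v^\top U(b)=h\sum_{t\in\mathcal T}E_t\{(v^\top X)^\perp\bar Y^\perp\},\qquad t_0\le h|\mathcal T|\le3t_0 .$$
Compare $\bar Y$ with $g(T)$, and compare $g(T)$ with its Taylor polynomial at $t$. By (6),
$$\|g(T)^\perp\|_t\le Ch^a,\qquad\|\bar Y^\perp\|_t\le C(\Delta+h^a).$$
The Cauchy–Schwarz inequality now gives the first part of (5).

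For the second part, suppose first that $a=1$, so that the projection subtracts a weighted mean. By (C2),
$$(x-y)\{g(x)-g(y)\}\ge([x]-[y])^2/L .$$
Integrate this over two independent draws from the normalized weighted distribution. With (7), we obtain
$$E_t\{(X^\top\beta)^\perp\bar Y^\perp\}\ge\|[X^\top\beta]^\perp\|_t^2/L\ge c\Delta^2 .$$
Also $|E_t(T^\perp\bar Y^\perp)|\le\|T-t\|_t\|\bar Y^\perp\|_t\le Ch(\Delta+h)$. Subtracting, summing over $t$ and applying Young's inequality proves (5).

Now suppose that $a=\alpha>1$ and $\Delta\le c_0$. Put $W=X^\top(\beta-b)$ and $\alpha'=\min(\alpha-1,1)$. Then
$$|\bar Y-g(T)-g'(t)W|\le L|W|(|T-t|+|W|)^{\alpha'} .$$
We have $g'(t)\ge1/L$, and (7) gives $\|W^\perp\|_t^2\ge c\Delta^2$. Hence, by (6),
$$E_t(W^\perp\bar Y^\perp)\ge c\Delta^2-C\Delta h^\alpha-C\Delta^2(h+\Delta)^{\alpha'} .$$
A sufficiently small $c_0$ absorbs the last term, and Young's inequality again gives (5). ∎

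**Lemma 3.** *Let $b$ and $h$ be as in Lemma 2. Compute $\hat U_l(b)$ with any correction that is linear in $F$, is unbiased and satisfies (4) with some $V$. If $0<\tau\le h$ and $n\ge CV/\tau^2$, then*
$$P\{|\hat U_l(b)-U_l(b)|>\tau\}\le e^{-J/8}.$$

*Proof.* Let $\Psi(\mu)=G-A^\top M^{-1}B$, with the second term truncated as in Section 2.2. That term is globally bounded. It has bounded first and second derivatives on a neighborhood of $\mu_{tl}$ of fixed radius. Thus $\|\nabla\Psi(\mu_{tl})\|_2\le C$, and for every $\hat\mu$,
$$|\Psi(\hat\mu)-\Psi(\mu_{tl})-\nabla\Psi(\mu_{tl})^\top(\hat\mu-\mu_{tl})|\le C\|\hat\mu-\mu_{tl}\|_2^2 . \tag{8}$$

Each entry of $\mu_{tl}$ has the form $E[\zeta h^{-1}\phi\{(T-t)/h\}]$, where $\phi(x)=x^jK(x)$ and $j\le2\lceil\alpha\rceil-2$. Such a $\phi$ has spectrum in $[-1,1]$ and satisfies $|\phi(x)|\le C(1+|x|)^{-4}$.

For bounded deterministic weights $w_t$, the function $F(x)=\sum_tw_t\phi\{(x-t)/h\}$ is bounded by $C$ and has spectrum in $[-1/h,1/h]$. By (4), the linear terms in (8), multiplied by $h$ and summed over $t$, have second moment at most $CV/n$.

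The vector $F(x)=(h^{-1/2}\phi\{(x-t)/h\})_{t\in\mathcal T}$ satisfies $\sup\|F\|_2^2\le C/h$. A second use of (4) gives
$$h\sum_tE\|\hat\mu_{tl}-\mu_{tl}\|_2^2\le CV/(hn).$$

The expected absolute error in one block is therefore at most $C\{\sqrt{V/n}+V/(hn)\}\le\tau/4$. By Markov's inequality, each block has error at most $\tau$ with probability at least $3/4$. Hoeffding's inequality gives the bound for the median. ∎

### S.2 Proof of Theorem 1

We show by induction that $\|b-\beta\|_2\le\varepsilon_m$ at the start of step $m$. This holds for $m=0$. Every iterate has $b_1=1$, $\|b\|_2\le2L$ and $\|b\|_0\le k+1$.

Take $c_2\le c_0/L$, so that $h\le c_0$. The choice of $a$ ensures that (5) applies. For a sufficiently small constant $\eta$,
$$\|b+\eta U(b)-\beta\|_2^2\le\Delta^2-2\eta(c\Delta^2-Ch^{2a})+C\eta^2(\Delta^2+h^{2a})\le(1-c\eta)\Delta^2+Ch^{2a}.$$
Put $\kappa=c\eta/8$. Since $h^a\le c_2\varepsilon_m$,
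$$\|b+\eta U(b)-\beta\|_2\le(1-4\kappa+Cc_2)\varepsilon_m .$$

Set $\tau=c_2\varepsilon_m/\sqrt{k+s}$, which is at most $h$. The new observations are independent of $b$. Choose $C_2$ large after $c_2$ is fixed. Lemmas 1 and 3 then give $\|\hat U(b)-U(b)\|_\infty\le\tau$, except with probability $pe^{-J/8}\le2^{m-m^*}\delta$.

Now restrict all vectors to coordinates $2,\dots,p$. Let $x=b+\eta\hat U(b)$, let $I$ be the set of retained coordinates, and let $I_0$ be the support of $\beta$. For small $c_2$,
$$\|x_{I\cup I_0}-\beta\|_2\le(1-4\kappa+Cc_2)\varepsilon_m+\eta\sqrt{k+s}\,\tau\le(1-2\kappa)\varepsilon_m .$$
If any coordinate is discarded, then $|I\setminus I_0|\ge k-s$, and no discarded entry exceeds a retained one in absolute value. Therefore
$$\|x_{I_0\setminus I}\|_2^2\le\frac{s}{k-s}\|x_{I\setminus I_0}\|_2^2\le\kappa^2\|x_{I\cup I_0}-\beta\|_2^2 .$$
It follows that $\|x_I-\beta\|_2\le(1+\kappa)(1-2\kappa)\varepsilon_m\le\varepsilon_{m+1}$. Projection onto the ball does not increase this distance. This completes the induction, and the failure probabilities sum to at most $\delta$.

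At every step $h\ge c\varepsilon^{1/\alpha}$. The number of observations is therefore at most
$$Cs\,e^{Cq\min(s,\varepsilon^{-2/\alpha})}\sum_{m<m^*}\{m^*-m+\log(p/\delta)\}\varepsilon_m^{-2}.$$
The sum is at most $C\varepsilon^{-2}\log(p/\delta)$, because $\varepsilon_m$ is geometric. The running sums take $O(p/h)$ numbers and the block values take $O(pJ)$. Since $m^*\le C\log(1/\varepsilon)$, the storage bound follows. ∎

### S.3 Proof of Theorem 2

Take $a=1$ and $h=\tau=c\varepsilon/\sqrt s$. Let $\mathcal B$ be a $\tau$-net of $\{b:b_1=1,\|b\|_0\le s,\|b\|_2\le L\}$, contained in that set, with $\log|\mathcal B|\le Cs\log(p/\varepsilon)$.

For $b\in\mathcal B$ and each $l$, replace (3) by the complete-case correction
$$\zeta F(T)\prod_{j\in\operatorname{supp}(b)\cup\{l\}}R_j/\rho .$$
It is linear and unbiased, and it satisfies (4) with $V=C\rho^{-s}$. Use the same $J=\lceil8\log(4p|\mathcal B|)\rceil$ blocks of size $n=\lceil CV/\tau^2\rceil$ for all $b$. By Lemma 3, with probability at least $3/4$,
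$$\max_{b\in\mathcal B}\|\hat U(b)-U(b)\|_\infty\le\tau .$$

Let $\hat\beta$ minimize $\|\hat U(b)\|_\infty$ over $\mathcal B$. By (5), the net point nearest to $\beta$ satisfies $\|U(b)\|_2\le C\tau$. Hence $\|U(\hat\beta)\|_\infty\le C\tau$. With $\Delta=\|\hat\beta-\beta\|_2$, the second part of (5) yields
$$c\Delta^2-C\tau^2\le C\tau\sqrt{2s}\,\Delta .$$
Thus $\Delta\le C\sqrt s\,\tau\le\varepsilon$. The sample size $Jn$ obeys the stated bound. ∎

### S.4 Proof of Theorem 3

Let $\psi$ be the convolution of the Fejér density $(1-\cos u)/(\pi u^2)$ with the Laplace density $e^{-|u|}/2$. It is a positive, even probability density with $|\psi'|\le\psi$. Its Fourier transform is $(1-|\omega|)_+/(1+\omega^2)$. Hence its spectrum lies in $[-1,1]$, and $\psi$ and all its derivatives are bounded by one.

Choose parameters satisfying
$$\Omega\ge4,\qquad0<\lambda\le\Omega^{-\alpha}/8,\qquad0<\theta\le\lambda/4. \tag{9}$$
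Define two links,
$$g_1(u)=\frac14+\frac12\int_{-\infty}^u\psi(y)\,dy,\qquad g_0(u)=g_1(u)+\lambda\psi(u)\sin(\Omega u).$$
Let $\beta^0$ have first entry $1$, entries $3,\dots,s$ equal to $(s-2)^{-1/2}$, and all other entries zero. Let $\beta^1=\beta^0+\theta e_2$. Put
$$T=X^\top\beta^0,\quad T'=T+\theta X_2,\quad D=g_1(T')-g_1(T),\quad w=\psi(T)+\frac{2D}{\lambda}\sin(\Omega T).$$

Let $\nu$ be the product distribution under which $X_2$ is uniform on $[-1,1]$ and all other coordinates are standard normal. Since $|\psi'|\le\psi$, on the support of $\nu$ we have
$$|D|\le\theta\psi(T),\qquad|w/\psi(T)-1|\le2\theta/\lambda\le1/2. \tag{10}$$

The three distributions are given in the following table. In each, $Y$ is Bernoulli with conditional mean given by (1).

| | Design density relative to $\nu$, up to a constant | Link | Index |
|---|---|---|---|
| $P_0$ | $w$ | $g_0$ | $\beta^0$ |
| $P_1$ | $w$ | $g_1$ | $\beta^1$ |
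| $P_2$ | $\psi(T)$ | $g_0$ | $\beta^1$ |

Both $D$ and $\sin(\Omega T)$ are odd in $X$, so the designs are symmetric about the origin.

**Lemma 4.** *Under (9), $P_0,P_1,P_2\in\mathcal P$. With $\Gamma_\Omega=[\rho+q\exp\{-(\Omega-2)^2/(s-2)\}]^{s-2}$,*
$$\operatorname{TV}_N(P_0,P_1)\le C(N\lambda^2\Gamma_\Omega)^{1/2},\qquad\operatorname{TV}_N(P_1,P_2)\le C(N\Gamma_\Omega)^{1/2}.$$

*Proof. Step 1: membership.* Condition (C1) is immediate. Both links take values in $[1/8,7/8]$, and
$$g_0'\ge\{1/2-\lambda(1+\Omega)\}\psi\ge\psi/4 .$$
The $j$th derivative of $g_0-g_1$ is bounded by $\lambda(2\Omega)^j$. Using $j=d$ and $j=d+1$ shows that its $d$th derivative has Hölder constant at most $2\lambda(2\Omega)^\alpha\le2^\alpha$. Hence (C2) holds.

By (10), each design has a density relative to $N(0,I_p)$ that is bounded above by an absolute constant. This gives the two upper bounds in (C3). The same density is bounded below by an absolute constant on $\{|X_2|\le1,|T|\le5\}$.

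Under $N(0,I_p)$, condition on $(u^\top X,u'^\top X)=x$ with $\|x\|_2\le0.1$. Then $X_2$ and $T$ are normal, with absolute means at most $0.1$ and $0.15$ and variances at most $1$ and $2$. The event $\{|X_2|\le1,|T|\le5\}$ therefore has conditional probability at least $1/2$. This gives the lower bound in (C3).

*Step 2: cancellation of low frequencies.* Let $f_i(X,y)$ be the unnormalized density of $(X,Y)$ under $P_i$, relative to $\nu$ and counting measure. Thus
$$f_0(X,1)=wg_0(T),\qquad f_1(X,1)=wg_1(T'),\qquad f_2(X,1)=\psi(T)g_0(T').$$
Abbreviate $\psi(T)$ to $\psi$. Using $2\sin^2x=1-\cos2x$, we get
$$
\begin{aligned}
f_0(X,1)-f_1(X,1)&=\Big\{\psi+\frac{2D}{\lambda}\sin\Omega T\Big\}\{\lambda\psi\sin\Omega T-D\}\\
&=\Big(\lambda\psi^2-\frac{2D^2}{\lambda}\Big)\sin\Omega T-\psi D\cos2\Omega T .
\end{aligned}
\tag{11}
$$
The non-oscillating terms have cancelled exactly. The difference at $y=0$ is the negative of (11). Similarly,
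$$f_1(X,1)-f_2(X,1)=\frac{2D}{\lambda}g_1(T')\sin\Omega T-\lambda\psi(T)\psi(T')\sin\Omega T'. \tag{12}$$
The difference at $y=0$ equals $(2D/\lambda)\sin\Omega T$ minus (12).

Fix $X_2$. As functions of $T$, each of $\psi(T)$, $\psi(T')$, $g_1(T')$ and $D$ has spectrum in $[-1,1]$. Every term above therefore has the form $\operatorname{Re}\{F(T)e^{i\Omega'T}\}$, where $\Omega'\in\{\Omega,2\Omega\}$ and $F$ has spectrum in $[-2,2]$. By (10), $\int|F|\le C\lambda$ for the terms of $f_0-f_1$, and $\int|F|\le C$ for those of $f_1-f_2$.

*Step 3: integration over the missing entries.* Reveal $X_1$ and $X_2$ in every row, which can only increase the distances. Fix the pattern $R$. Let $\sigma^2$ be the fraction of coordinates $3,\dots,s$ that are missing. Under $\nu$, given the revealed covariates, $T$ is normal with variance $\sigma^2$. Fourier inversion gives
$$|E_\nu\{F(T)e^{i\Omega'T}\mid\text{revealed}\}|\le\frac1{2\pi}\int_{-2}^2|\hat F(\omega)|e^{-\sigma^2(\omega+\Omega')^2/2}d\omega\le e^{-\sigma^2(\Omega-2)^2/2}\int|F| .$$

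The unnormalized density of the revealed data is $\bar f_i=E_\nu(f_i\mid\text{revealed})$. We have $f_i\ge\psi(T)/16\ge ce^{-|T|}$, so Jensen's inequality gives $E_\nu(1/\bar f_i)\le C$. Hence
$$\sum_yE_\nu(\bar f_0^{1/2}-\bar f_1^{1/2})^2\le\sum_yE_\nu\frac{(\bar f_0-\bar f_1)^2}{\bar f_1}\le C\lambda^2e^{-\sigma^2(\Omega-2)^2}.$$
The same bound, without $\lambda^2$, holds for $\bar f_1$ and $\bar f_2$.

The total masses are bounded below. In any Hilbert space, $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$. Normalization therefore changes these bounds only by a constant factor.

Finally, $(s-2)\sigma^2$ is Binomial$(s-2,q)$, so $Ee^{-\sigma^2(\Omega-2)^2}=\Gamma_\Omega$. The squared Hellinger distances for one observation are thus at most $C\lambda^2\Gamma_\Omega$ and $C\Gamma_\Omega$. The squared Hellinger distance is subadditive over independent observations, and the Hellinger distance bounds total variation. ∎

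To prove Theorem 3, take $\theta=3\varepsilon$, $\lambda=12\varepsilon$ and $\Omega=(96\varepsilon)^{-1/\alpha}$. For small $\varepsilon$, (9) holds and $(\Omega-2)^2\ge\Omega^2/4$. Thus $\Gamma_\Omega\le\Gamma$. Lemma 4 and the triangle inequality give (i) and (ii).

If an estimator has error at most $\varepsilon$ with probability at least $3/4$ under both $P_0$ and $P_1$, then $\operatorname{TV}_N(P_0,P_1)\ge1/2$. This requires $N\ge c\varepsilon^{-2}\Gamma^{-1}$. The last inequality of the theorem follows from $\rho+qe^{-y}\le\exp\{-q\min(1,y)/2\}$ and $s-2\ge s/3$. ∎

### S.5 Proof of Theorem 4

Theorem 1 with $\delta=1/4$ gives the upper bound, because $\log p\le s\log(ep/s)$.

For the lower bound, we first recall the complete-data inequality
$$N^*(\varepsilon)\ge cs\log(ep/s)/\varepsilon^2; \tag{13}$$
see Raskutti et al. (2011). The class $\mathcal P$ contains the linear models with $X\sim N(0,I_p)$ and standard normal errors. The sparse Varshamov–Gilbert bound gives $\exp\{cs\log(ep/s)\}$ admissible indices within $C\varepsilon$ of $e_1$, at mutual distances above $2\varepsilon$. Their pairwise Kullback–Leibler divergences are at most $CN\varepsilon^2$. Fano's inequality gives (13) when $s\log(ep/s)$ exceeds a constant. Otherwise (13) follows from Theorem 3.

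Average the logarithms of (13) and of the last bound in Theorem 3. For small $\varepsilon$, the term $\log(1/\varepsilon)$ absorbs the additive constants. ∎

### S.6 Proofs of Corollaries 1–3

*Corollary 1(i).* Here $N\rho^s\ge N^\xi$ and $s=O(\log N)$. For the upper bound, apply Theorem 2 with $\varepsilon$ a large multiple of $s\sqrt{\log N}(N\rho^s)^{-1/2}$.

For the lower bound, take $\varepsilon=c'(N\rho^s)^{-1/2}$. Then $\varepsilon^{-2/\alpha}/s$ exceeds a positive power of $N$, so $\Gamma\le2\rho^{s-2}$. Theorem 3 gives $N^*(\varepsilon)>N$ when $c'$ is small.

*Corollary 1(ii).* Take $\varepsilon=C'(\log N)^{-\alpha/2}$ with $C'$ large. The exponential factor in Theorem 1 is then at most $N^{\xi/2}$, which proves the upper bound.

The classes increase with $s$, so for the lower bound we may take $s=\lceil(1+\xi)s_N\rceil$. Put $\varepsilon=c'(\log N)^{-\alpha/2}$. Decreasing $c'$ makes $\varepsilon^{-2/\alpha}/s$ exceed any given constant. We may therefore arrange that
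$$\rho+q\exp(-c\varepsilon^{-2/\alpha}/s)\le\rho^{1/(1+\xi/2)} .$$
Then $\Gamma\le CN^{-(1+\xi)/(1+\xi/2)}$, so $N\Gamma\to0$. Both distances in Theorem 3 tend to zero.

*Corollary 2.* Take $\varepsilon=(Aq/\log N)^{\alpha/2}$, so that $q\varepsilon^{-2/\alpha}=A^{-1}\log N$. For large $A$, Theorem 1 needs at most $CN^{1-\xi/2}(\log N)^\alpha\le N$ observations. For small $A$ and $qs\ge A^{-1}\log N$, Theorem 3 gives $N^*(\varepsilon)>N$.

*Corollary 3.* Take $s=\lceil(1+\xi)s_N\rceil$. Apply Lemma 4 with $\Omega=C'\sqrt{\log N}$, $\lambda=e^{-\Omega}$ and $\theta=e^{-2\Omega}$. For large $C'$, the argument for Corollary 1(ii) gives $N\Gamma_\Omega\to0$.

On the strip, $\psi$ and $g_1$ are analytic and bounded, and $|\lambda\sin\Omega u|\le1$. By (10), $w/\psi(T)\to1$ uniformly. Under $\nu$ we have $E(X\mid T)=T\beta^0/2$, and reweighting by $\psi(T)$ preserves this identity. ∎

### S.7 Proof of Proposition 1

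By (D1) and $EX=0$, we have $E(X\mid X^\top\beta)=\Sigma\beta\,X^\top\beta/(\beta^\top\Sigma\beta)$. Thus
$$\beta^*=\beta\,E(YX^\top\beta)/(\beta^\top\Sigma\beta),$$
which is a nonzero multiple of $\beta$. By (D2), $\|\beta^*\|_2$ and $\|\gamma\|_2$ are bounded.

We have $ES=\Sigma$ and $E(\tilde XY)=\Sigma\beta^*$. Conditioning on $R$ shows that $\tilde X$ is sub-Gaussian. By Bernstein's concentration inequality, with probability tending to one,
$$\max\Big\{\|\hat v-\hat\Sigma\beta^*\|_\infty,\ \|e_l-\hat\Sigma\gamma\|_\infty,\ \max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\Big\}\le\lambda_N .$$

On this event, let $x$ be either $\hat\beta^*-\beta^*$ or $\hat\gamma-\gamma$. Feasibility gives $\|\hat\Sigma x\|_\infty\le2\lambda_N$. Minimality of the $\ell_1$-norm gives $\|x\|_1\le2\sqrt s\|x\|_2$. Hence
$$\|x\|_2^2/L\le x^\top\Sigma x\le4\lambda_N\sqrt s\|x\|_2+4\lambda_Ns\|x\|_2^2 .$$
Since $s\lambda_N\to0$, it follows that $\|x\|_1\le Cs\lambda_N$. Finally,
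$$\tilde\beta_l-\beta_l^*=\gamma^\top(\hat v-\hat\Sigma\beta^*)+(\hat\gamma-\gamma)^\top(\hat v-\hat\Sigma\beta^*)+(e_l-\hat\Sigma\hat\gamma)^\top(\hat\beta^*-\beta^*).$$
The last two terms are $O(s\lambda_N^2)=o(N^{-1/2})$. The first is an average of independent centered variables with bounded sub-exponential norm. Lyapunov's theorem completes the proof. ∎
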